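\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{A Lusin Theorem for Auctions and\\ Universal Learning of Optimal Revenues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that optimal auctions can be learned from samples with no assumption on the
distribution of the valuations. For any number of bidders and goods, a single learner outputs
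exactly dominant-strategy truthful auctions whose revenue converges almost surely to the optimal
dominant-strategy revenue. The valuations may be combinatorial, arbitrarily correlated and
arbitrarily heavy-tailed. The proof rests on a Lusin theorem for auctions: under every
distribution, every truthful auction is a limit of smooth truthful auctions.

The result fails for the two neighboring notions of truthfulness. Optimal deterministic auctions
cannot be learned even in the limit, already for three additive bidders, two goods and bounded
values. A learner that guarantees Bayesian truthfulness for all distributions cannot exceed the
dominant-strategy optimum on any distribution with atomless marginals.

For independent bidders we give an explicit sample bound under any moment condition of order
greater than one, and a zero-one law governed by the first moment.
\end{abstract}

\section{Introduction}

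A seller who wants to maximize revenue needs to know the distribution $\mu$ of the bidders'
valuations, and usually she has only samples from it. The first statistical question is whether
samples suffice at all: as their number grows, can her revenue approach the optimum? The
corresponding question has a positive answer, for every distribution, in estimating a distribution
function (the Glivenko-Cantelli Theorem) and in classification \citep{Stone}. Results on learning
auctions, in contrast, typically assume independent bidders with bounded or regular valuations.

For one buyer and one good, these assumptions have been removed in two steps.

\begin{theorem}[\citealp{ABGMMY}]\label{t:source}
The empirical revenues of all posted prices converge uniformly to their true revenues almost surely
if the valuation has a finite mean, and almost never otherwise.
\end{theorem}

\begin{theorem}[\citealp{HKMV}]
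For one buyer and one good, there is a learner whose expected revenue converges to the optimum under
every distribution. The convergence can be arbitrarily slow.
\end{theorem}

\citet{ABGMMY} asked how far tail assumptions can be relaxed in richer environments. With several
bidders and several goods the tails are no longer the main obstacle. Optimal auctions have no known
description, and uniform convergence fails even for bounded values.

\begin{example}\label{ex:overfit}
Two bidders have independent uniform values in $[0,1]$ for one good. Given a sample of value pairs,
offer the good to the first bidder only if the second bid appears in the sample, and set the price
to the value that accompanied it. This auction is truthful. Its empirical revenue tends to $1/2$,
and its true revenue is $0$.
\end{example}

The usual remedy is to round the bids, but rounding gives only approximate truthfulness
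\citep{GW}. To see the difficulty, suppose that a bidder is indifferent between goods $A$ and $B$,
and receives $A$ while a rival receives $B$. A nearby type strictly prefers $B$. Giving him $A$
violates truthfulness, giving him $B$ sells $B$ twice, and withdrawing $B$ from the rival changes
the rival's incentives. Our first main result is that exact truthfulness can nevertheless be kept,
for every distribution.

Throughout, an \emph{auction} is a possibly randomized mechanism that is dominant-strategy truthful
and individually rational at every bid profile, in expectation over its own coins. We write
$\Rev_\mu(M)$ for the expected revenue of $M$, and $\OPT(\mu)\in[0,\infty]$ for the supremum over
all auctions. There are $n$ bidders, each described by $d$ numbers. The model
(Section~\ref{s:model}) includes additive, unit-demand and general combinatorial valuations.

\begin{theorem}[Universal Learning Theorem]\label{t:universal}
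There is a learner that maps $N$ i.i.d.\ valuation profiles to an auction $\hat M_N$ such that, for
every distribution $\mu$ over valuation profiles, almost surely
\[\lim_{N\to\infty}\Rev_\mu(\hat M_N)=\OPT(\mu).\]
\end{theorem}

The learner is a regularized empirical revenue maximizer. It discards very large samples, and it
considers only auctions whose revenue has a moderate Lipschitz constant. Our second main result
shows that this restriction costs nothing in the limit. In a \emph{smooth} auction, allocations and
payments are $C^\infty$ functions of all the bids, and payments are bounded and Lipschitz.

\begin{theorem}[Lusin Theorem for Auctions]\label{t:lusin}
For every auction $M$ and every distribution $\mu$, there is a sequence of smooth auctions whose
allocations and payments converge to those of $M$ at $\mu$-almost every profile. In particular,
$\OPT(\mu)$ is the supremum of $\Rev_\mu$ over smooth auctions.
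\end{theorem}

Adding noise to the bids does not prove this. The measure $\mu$ may be singular, and $M$ may sell
nothing outside a set of Lebesgue measure zero.

\paragraph{Other notions of truthfulness.}
A seller who knows $\mu$ can earn more than $\OPT(\mu)$ with a Bayesian truthful mechanism, and
under correlation she can often extract essentially the whole surplus \citep{CM,MR}. This advantage
is lost when samples are her only information. Call a learner \emph{$\delta$-safe} at sample size
$N$ if, for every distribution, with probability at least $1-\delta$ it outputs a direct mechanism
that is Bayesian truthful and interim individually rational for that distribution.

\begin{theorem}\label{t:bayes}
Let a learner be $\delta$-safe at sample size $N$, and let each bidder's marginal under $\mu$ be
atomless. With probability at least $1-\delta$, the mechanism learned from $N$ samples of $\mu$ has
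revenue at most $\OPT(\mu)$.
\end{theorem}

The learner of Theorem~\ref{t:universal} is $0$-safe. So for every such $\mu$, the dominant-strategy
optimum is exactly the revenue that can be learned safely. In the other direction, shrinking the
class of auctions makes learning impossible, even though it also lowers the benchmark.

\begin{theorem}\label{t:det}
Consider three additive bidders and two goods. For every possibly randomized learner that outputs
deterministic auctions $\hat M_N$, there are a distribution $\mu$ with values in $[0,80]$ and a
deterministic auction $M$ such that
\[\liminf_{N\to\infty}\E\bigl[\Rev_\mu(\hat M_N)\bigr]\le\Rev_\mu(M)-\tfrac18.\]
\end{theorem}

\paragraph{An application to independent bidders.}
If the bidders are independent, a moment bound makes Theorem~\ref{t:universal} quantitative. The
values of a single bidder may still be arbitrarily correlated.

\begin{theorem}\label{t:finite}
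Let $\theta>0$, $C\ge1$, $\eps,\delta\in(0,1)$ and $H=(3C/\eps)^{1/\theta}$. Suppose that the bidders
are independent and that $\E_\mu|v|_1^{1+\theta}\le C$. For an absolute constant $c$, if
\[N\ge\ln^2(2/\delta)\cdot\exp\exp\bigl((2ndH/\eps)^c\bigr),\]
then $\Rev_\mu(\hat M_N)\ge\OPT(\mu)-\eps$ with probability at least $1-\delta$.
\end{theorem}

The bound is doubly exponential, and we do not claim that it is tight. We are not aware of any
published finite bound for exactly truthful auctions in this setting, even for bounded values. The
same argument yields a counterpart of Theorem~\ref{t:source}. For independent bidders with
$\OPT(\mu)<\infty$, the optimal revenue of the product of the empirical marginals converges to
$\OPT(\mu)$ almost surely if the first moment is finite, and almost never otherwise
(Theorem~\ref{t:zeroone}).

\subsection{Related work}

\paragraph{Learning auctions.}
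\citet{CR} initiated the study of the sample complexity of optimal auctions, and \citet{GHZ}
determined it up to logarithms for one good and independent bidders under the standard tail
conditions. For several bidders and goods the closest work is by \citet{GW}. For bounded values that
are independent across both bidders and goods, they learn an approximately dominant-strategy
truthful auction from polynomially many samples. Their auctions are exactly dominant-strategy
truthful for a single bidder and in single-parameter settings, and they leave the general case open.
\citet{BCD} treat structured dependence among goods, again with approximate truthfulness. Under
arbitrary dependence, exponentially many samples in the number of goods can be necessary even for
one buyer \citep{DHN}.

\paragraph{Approximating mechanisms.}
For one buyer, a small discount on all prices makes a menu robust to perturbations of the valuation
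\citep[see][]{BBHM}, and \citet{HR} prove that the optimal revenue is continuous in the
distribution. With several bidders, the discounted menus may sell a good twice. Softmax menus are
used in computational auction design \citep{DFNPR}. In that literature, \citet{WJP} restore
feasibility by adjusting prices, and \citet{JPW} use duality to certify upper bounds on revenue.

We borrow three devices. The first is the description of truthfulness by convex utilities
\citep{Rochet}. The second is mixing in a quadratic scoring rule to make incentives strict
\citep[see][]{FKKV}. The third, used in Appendix~\ref{a:quant}, is the distribution-preserving
matching of types to outcomes from Bayesian black-box reductions \citep{HKM,BH}, in its
entropy-regularized form \citep{DHKN}. The new step is to apply these devices under an adversarial
measure on bid profiles. Duality then turns feasibility on average into feasibility at every profile.

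\paragraph{Foundations for dominant strategies.}
\citet{BM} and \citet{CE} justify ex post and dominant-strategy mechanisms by robustness to the
bidders' beliefs. The proof of Theorem~\ref{t:bayes} uses the degenerate beliefs familiar from that
literature, hidden in a rare event. Samples do allow full surplus extraction when the distribution
is known to lie in a suitable finite family \citep{FHHK}.

\subsection{Paper organization}
Section~\ref{s:learn} defines the model and derives the learning results.
Section~\ref{s:lusin} proves Theorem~\ref{t:lusin}, and Section~\ref{s:bayes} proves
Theorem~\ref{t:bayes}. Section~\ref{s:disc} lists open questions. The appendices contain the
quantitative approximation for independent bidders and the proof of Theorem~\ref{t:det}.

\section{Learning Optimal Auctions}\label{s:learn}

\subsection{Model}\label{s:model}

Bidder $i$ has a type $v_i\in\R_+^d$. The set of profiles is $\V=\R_+^{nd}$, and $Q_H=[0,H]^{nd}$.
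Distributions are Borel probability measures on $\V$, and $\mu_i$ is the marginal of $v_i$ under
$\mu$. An allocation is a vector $x=(x_1,\dots,x_n)$ in a set $X\subseteq[0,1]^{nd}$, and it is worth
$v_i\cdot x_i$ to bidder $i$. We assume that $X$ is compact, convex and downward closed, and that it
contains the unit vectors.

For additive or unit-demand bidders, $x_{ij}$ is the probability that bidder $i$ receives good $j$.
For general valuations over $m$ goods, $d=2^m-1$, and $x_{iS}$ is the probability that bidder $i$
receives exactly the nonempty bundle $S$.

Let $X_i$ be the projection of $X$ to the coordinates of bidder $i$. For $y\ge0$ put
$\|y\|_X=\inf\{\lambda>0:y\in\lambda X\}$. This function is convex, continuous and monotone, and
$y\in X$ if and only if $\|y\|_X\le1$.

A \emph{mechanism} is a Borel map $(x,p):\V\to X\times\R^n$. It is \emph{truthful on} a set
$G\subseteq\V$ if, for every $i$ and all $v,z\in G$ with $v_{-i}=z_{-i}$,
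\begin{equation}\label{e:ic}
v_i\cdot x_i(v)-p_i(v)\ \ge\ \max\bigl\{0,\ v_i\cdot x_i(z)-p_i(z)\bigr\}.
\end{equation}
An \emph{auction} $M$ is a mechanism that is truthful on $\V$ and has $p\ge0$. Its revenue function
is $R_M=\sum_ip_i$, which satisfies $0\le R_M(v)\le|v|_1$, and $\Rev_\mu(M)=\int R_M\,d\mu$.
Lemma~\ref{l:cert} below shows that $\OPT(\mu)$ does not increase if we allow negative payments, or
if we require truthfulness only on a product of type spaces that has full measure. The output of a
learner is assumed to be jointly Borel in the sample, the learner's coins and the bids.

A \emph{menu system} is a tuple $U=(U_1,\dots,U_n)$ of $C^\infty$ functions on $\V$ with the following
properties. Each $U_i$ is convex in $v_i$ and vanishes when $v_i=0$. Moreover, for
\[x_i^U=\nabla_{v_i}U_i,\qquad p_i^U=v_i\cdot x_i^U-U_i,\]
the function $x_i^U$ takes values in $X_i$, and $p_i^U$ is bounded and Lipschitz.

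By convexity, $(x^U,p^U)$ satisfies \eqref{e:ic} on $\V$, and $p^U\ge0$. The only thing it may lack
is joint feasibility. If $x^U(v)\in X$ for all $v$, we call it a \emph{smooth auction}. Menu systems
form a convex set, and $x^U$ and $p^U$ are linear in $U$. We may also multiply each $U_i$ by
$\prod_{j\ne i}\chi_j(v_j)$, where $\chi_j:\R^d\to[0,1]$ is smooth and compactly supported. The result
is a menu system in which $x_i^U$ and $p_i^U$ are multiplied by the same factor.

\subsection{A universal learner}

Let $L=N^{1/(10nd)}$, and let $\mathcal A_L$ be the set of smooth auctions whose revenue function is
$L$-Lipschitz in the $\ell_\infty$ norm. Before seeing the sample, fix a maximal set
$\mathcal N_L\subseteq\mathcal A_L$ whose revenue functions are pairwise at distance at least $1/L$
in the supremum norm on $Q_L$. Given samples $v^1,\dots,v^N$, the learner outputs
\[\hat M_N\in\arg\max_{M\in\mathcal N_L}\ \frac1N\sum_{k=1}^NR_M(v^k)\,1_{\{v^k\in Q_L\}}.\]

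\begin{prop}\label{p:erm}
Let $\delta_N=2\exp\bigl(6^{nd}N^{0.3}\ln(5ndN)-2N^{0.6}/(nd)^2\bigr)$. For every $\mu$, with
probability at least $1-\delta_N$,
\[\Rev_\mu(\hat M_N)\ \ge\ \sup_{M\in\mathcal A_L}\int_{Q_L}R_M\,d\mu-\frac3L.\]
\end{prop}

\begin{proof}
Take a grid in $Q_L$ with mesh at most $1/(4L^2)$ and at most $(6L^3)^{nd}$ points. On $Q_L$, revenues
lie in $[0,ndL]$. Round their values at the grid points down to multiples of $1/(4L)$. Two
$L$-Lipschitz functions with the same rounded values differ by at most $3/(4L)$ on $Q_L$. Hence
$\ln|\mathcal N_L|\le(6L^3)^{nd}\ln(5ndL^2)$.

By Hoeffding's inequality, each empirical average differs from its mean by more than $1/L$ with
probability at most $2\exp(-2N/(n^2d^2L^4))$. By the union bound, with probability at least
$1-\delta_N$ none of them does. We then lose at most $2/L$ against the best member of $\mathcal N_L$,
and at most another $1/L$ against $\mathcal A_L$. Revenue outside $Q_L$ is nonnegative.
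\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:universal}]
Since $\sum_N\delta_N<\infty$, almost surely the bound in Proposition~\ref{p:erm} holds for all large
$N$. Every smooth auction $M$ belongs to $\mathcal A_L$ for all large $L$. By monotone convergence,
$\liminf_N\Rev_\mu(\hat M_N)\ge\Rev_\mu(M)$ for all smooth $M$ simultaneously. By
Theorem~\ref{t:lusin}, the supremum of the right-hand side is $\OPT(\mu)$.
\end{proof}

\subsection{Independent bidders: sample complexity and a zero-one law}

For correlated bidders there is no distribution-free sample bound, even with bounded values. Let
there be one good, let $v_2$ be uniform on $J$ points of $[0,0.1]$, and let $v_1=f(v_2)$ for a
uniformly random $f$ with values in $\{1,2\}$. On average over $f$, posting the price $f(v_2)$ earns
$1.5$. A learner earns at most $1.1$ on the points that it has not seen, and these are almost all the
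points when $J\gg N$.

Independence gives control of the Lipschitz constant. The following proposition is proved in
Appendix~\ref{a:quant}.

\begin{prop}\label{p:quant}
There is an absolute constant $c'$ such that the following holds. Let the bidders be independent under
$\mu$, and let $H\ge1$ and $\eps\in(0,1)$. For every auction $M$ there is $M'\in\mathcal A_{L^*}$,
where $L^*=L^*(H,\eps)=\exp\exp\bigl((2ndH/\eps)^{c'}\bigr)$, such that
\[\int_{Q_H}R_{M'}\,d\mu\ \ge\ \int_{Q_H}R_M\,d\mu-\eps.\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Outside $Q_H$, every auction earns at most $\E\bigl[|v|_11_{\{|v|_1>H\}}\bigr]\le C/H^\theta=\eps/3$.
If $c$ is large enough, the assumed bound on $N$ gives $L\ge\max\{H,\,L^*(H,\eps/3),\,9/\eps\}$ and
$\delta_N\le\delta$. Now combine Propositions~\ref{p:erm} and~\ref{p:quant}.
\end{proof}

Let $\hat\mu_N$ be the product of the $n$ empirical marginals of the sample.

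\begin{theorem}\label{t:zeroone}
On distributions with independent bidders and a finite first moment, $\OPT$ is continuous in the
Wasserstein metric $W_1$. Moreover, for every $\mu$ with independent bidders:
\begin{enumerate}
\item If $\E_\mu|v|_1<\infty$, then almost surely $\OPT(\hat\mu_N)\to\OPT(\mu)$.
\item If $\E_\mu|v|_1=\infty$, then almost surely $\limsup_N\OPT(\hat\mu_N)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\mu$ and $\mu'$ have independent bidders, and that the integral of $|v|_1$ outside $Q_H$
is at most $\eps$ under both. Applying Proposition~\ref{p:quant} to each of them gives
\[|\OPT(\mu)-\OPT(\mu')|\le2\eps+L^*(H,\eps)\,W_1(\mu,\mu').\]
A sequence that converges in $W_1$ is uniformly integrable, so one $H$ serves the whole sequence, and
continuity follows. Item~1 follows because empirical measures of a distribution with a finite mean
converge to it in $W_1$ almost surely.

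For item~2 we argue as \citet{ABGMMY} do. Some coordinate $v_{ij}$ has infinite mean. By the second
Borel-Cantelli Lemma, almost surely, for every integer $a$ we have $v^N_{ij}\ge aN$ infinitely often.
For such $N$, offering only that unit vector to bidder $i$ at price $aN$ earns at least $a$ under
$\hat\mu_N$.
\end{proof}

\section{A Lusin Theorem for Auctions}\label{s:lusin}

Theorem~\ref{t:lusin} follows from two lemmas. The first approximates each bidder's menus separately,
under an arbitrary measure, and ignores joint feasibility. The second restores feasibility.

\begin{lemma}\label{l:menus}
Let $\nu$ be a finite Borel measure on $\V$, and let $(x,p)$ be a mechanism that is truthful on a Borel
set of full $\nu$-measure. There are menu systems $U^1,U^2,\dots$ such that, $\nu$-almost everywhere,
\[x^{U^k}\to x\qquad\text{and}\qquad\liminf_kp_i^{U^k}\ge p_i\ \text{ for every }i.\]
If $p\ge0$, then in addition $p^{U^k}\to p$ almost everywhere.
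\end{lemma}

\begin{lemma}\label{l:repair}
Let $\U$ be a nonempty convex set of menu systems, and let $H,\eps>0$. At least one of the following
holds.
\begin{enumerate}
\item Some smooth auction coincides on $Q_H$ with $(x^U,p^U)/(1+\eps)$ for some $U\in\U$.
\item There is a distribution $q$ such that $\int\|x^U\|_X\,dq\ge1+\eps$ for every $U\in\U$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lusin}]
Let $M=(x,p)$, fix $H$ and $\eps$, and let $\U$ be the convex set of menu systems with
\[\int_{Q_H}\bigl(|x^U-x|_1+|p^U-p|_1\bigr)\,d\mu<\eps.\]
Given any distribution $q$, apply Lemma~\ref{l:menus} to $\mu+q$. On $Q_H$ all payments lie in
$[0,dH]$, and $\|x^U\|_X\le n$ everywhere. By bounded convergence, $U^k\in\U$ for large $k$, and
$\int\|x^{U^k}\|_X\,dq\to\int\|x\|_X\,dq\le1$. So the second alternative of Lemma~\ref{l:repair} fails,
and the first holds.

Letting $\eps\to0$ and then $H\to\infty$ gives smooth auctions that converge to $M$ in
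$\mu$-probability. A subsequence converges almost everywhere. The statement about $\OPT(\mu)$ follows
from Fatou's Lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:repair}]
In the space of continuous functions on $K=Q_{H+1}$, consider
\[\mathcal F=\{f:f\ge\|x^U\|_X\text{ on $K$ for some }U\in\U\},\qquad
\mathcal G=\{g:\textstyle\max_Kg<1+\eps\}.\]
Both sets are convex, and $\mathcal G$ is open.

If they are disjoint, the Hahn-Banach and Riesz theorems give a nonzero signed measure $q$ on $K$ with
$\int f\,dq\ge\int g\,dq$ for all $f\in\mathcal F$ and $g\in\mathcal G$. Since $\mathcal G$ is closed
under subtracting nonnegative functions, $q$ is nonnegative. Normalizing it gives the second
alternative.

Otherwise, some $U\in\U$ has $\|x^U\|_X\le1+\eps$ on $K$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to
$1$ on $[0,H]^d$, and supported in $(-1,H+1)^d$. Put
\[U_i'(v)=\frac{U_i(v)}{1+\eps}\prod_{j\ne i}\chi(v_j).\]
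On $K$ the allocation $x^{U'}$ is feasible because $X$ is downward closed. Outside $K$, some bidder $j$
has $\chi(v_j)=0$. Then only $j$ receives anything, and his allocation lies in $X_j$. So $U'$ is a
smooth auction, and the first alternative holds.
\end{proof}

To prove Lemma~\ref{l:menus} we use softmax menus. Given $m$ options $(y_c,\pi_c)\in X_i\times\R$ and a
temperature $T>0$, let
\[W(s)=T\ln\sum_c\exp\bigl((s\cdot y_c-\pi_c)/T\bigr),\]
and let $w_c(s)$ be the probability weights proportional to the summands. The function $W$ is smooth
and convex, and it exceeds $\max_c(s\cdot y_c-\pi_c)$ by an amount in $[0,T\ln m]$. Writing
$\Ent(w)\le\ln m$ for the entropy, we have
\begin{equation}\label{e:soft}
\nabla W=\sum_cw_cy_c,\qquad s\cdot\nabla W-W=\sum_cw_c\pi_c-T\,\Ent(w).
\end{equation}
Differentiation shows that if every exponent changes by at most $\Delta$, then $w$ changes by at most
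$2\Delta$ in $\ell_1$, and $\Ent(w)$ changes by at most $2\Delta\ln m$.

\begin{proof}[Proof of Lemma~\ref{l:menus}]
By the Borel-Cantelli Lemma, it suffices to find, for each $\eps>0$, one menu system for which the
asserted relations hold up to $\eps$ outside a set of measure $\eps$. By Lusin's Theorem there is a
compact set $C$, with $\nu(\V\setminus C)<\eps/2$, on which $(x,p)$ is truthful and continuous. We may
assume that $C$ is nonempty.

Fix a bidder $i$, a number $\eta\in(0,1)$, and $\kappa>0$ such that $\kappa z_i\in X_i$ for all $z\in C$.
Each profile $z\in C$ defines an option
\[y_z=(1-\eta)x_i(z)+\eta\kappa z_i,\qquad
\pi_z=(1-\eta)p_i(z)+\tfrac12\eta\kappa|z_i|_2^2-\eta.\]
We offer it with a surcharge that grows as the other bids move away from $z_{-i}$. At the profile $v$,
its utility is
\[A^k_z(v)=v_i\cdot y_z-\pi_z-k\bigl(1-e^{-|v_{-i}-z_{-i}|_2^2}\bigr).\]
For $v\in C$ put $a(v)=v_i\cdot y_v-\pi_v=A_v^k(v)$. By \eqref{e:ic}, $a(v)\ge\eta$.

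\begin{claim}\label{c:local}
Let $v\in C$, and let $O$ be an open neighborhood of $v$. There is $\gamma>0$ such that
$A_z^k(v)\le a(v)-\gamma$ for all $z\in C\setminus O$ and all large $k$.
\end{claim}

\begin{proof}
Otherwise, along a subsequence, there are $z^k\to z\in C\setminus O$ with
$\liminf A^k_{z^k}(v)\ge a(v)$. The surcharges must stay bounded, so $z_{-i}=v_{-i}$, and hence
$z_i\ne v_i$. By continuity on $C$, we have $v_i\cdot y_z-\pi_z\ge a(v)$. But \eqref{e:ic} gives
\[v_i\cdot y_z-\pi_z\le a(v)-\tfrac12\eta\kappa|v_i-z_i|_2^2<a(v).\qedhere\]
\end{proof}

By uniform continuity, there is a finite set $C_k\subseteq C$ with
$\max_{z\in C_k}A_z^k(v)\ge a(v)-1/k$ for all $v\in C$. Let $m_k=|C_k|+1$. Let $W^k(v)$ be the softmax,
at temperature $1/(k\ln m_k)$, of the surcharged options in $C_k$ together with the null option
$(0,0)$. Put
\[U_i(v)=W^k(v)-W^k(0,v_{-i}).\]
The surcharges are bounded and Lipschitz, so by \eqref{e:soft} and the remark after it, $U_i$ meets the
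requirements of a menu system.

Fix $v\in C$, and take $O$ and $\gamma\le\eta$ as in Claim~\ref{c:local}. The null option and the
options outside $O$ have total weight at most $m_k^{2-k\gamma}$, which tends to $0$. Since $y_z$ is
continuous in $z$, we get $\nabla_{v_i}W^k(v)\to y_v$. The claim and the bound
$A_z^k(v)\le v_i\cdot y_z-\pi_z$ also show that the largest utility tends to $a(v)$, so
$W^k(v)\to a(v)$. Therefore, as $k\to\infty$,
\[x_i^U(v)\to y_v,\qquad p_i^U(v)-W^k(0,v_{-i})\to\pi_v.\]
The null option ensures that $W^k(0,v_{-i})\ge0$. If $p\ge0$, then every price is at least $-\eta$, so
also $W^k(0,v_{-i})\le\eta+1/k$.

Finally, $(y_v,\pi_v)\to(x_i(v),p_i(v))$ uniformly on $C$ as $\eta\to0$. Choose $\eta$ small, and then
choose $k$ so large that the required bounds fail on a subset of $C$ of measure at most $\eps/(2n)$.
Doing this for every bidder completes the proof.
\end{proof}

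\section{Bayesian Learners}\label{s:bayes}

A mechanism is \emph{Bayesian truthful and interim individually rational} for a distribution if the
following holds for every bidder and almost every type of his. Conditionally on that type, truthful
bidding yields a nonnegative expected utility, and no other bid yields more.

We will show that the output of a safe learner is truthful almost everywhere with respect to any one
prescribed measure with atomless marginals. Truthfulness $\mu$-almost everywhere is not enough to bound
its revenue, because the bidders' menus may conflict at other profiles. The next lemma supplies a
measure that is enough.

\begin{lemma}\label{l:cert}
Let $\OPT(\mu)<\infty$. There is a finite measure $\nu\ge\mu$ with the following property. Let
$S=S_1\times\dots\times S_n$ be a Borel product set with $\mu(S)=1$. If a mechanism $(x,p)$ is truthful
on a Borel set that contains $\nu$-almost every profile of $S$, then
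$\int\sum_i\max\{p_i,0\}\,d\mu\le\OPT(\mu)$.
\end{lemma}

\begin{proof}
For positive integers $H$ and $\ell$, let $\U_{H,\ell}$ be the convex set of menu systems with
\[\int_{Q_H}\sum_ip_i^U\,d\mu>(1+1/\ell)\,\OPT(\mu).\]
The first alternative of Lemma~\ref{l:repair}, with $\eps=1/\ell$, would give an auction that earns more
than $\OPT(\mu)$. So there is a distribution $q_{H,\ell}$ such that
\begin{equation}\label{e:cert}
\int\|x^U\|_X\,dq_{H,\ell}\ge1+1/\ell\qquad\text{for all }U\in\U_{H,\ell}.
\end{equation}
If $\U_{H,\ell}$ is empty, any distribution will do. Put $\nu=\mu+\sum_{H,\ell}2^{-H-\ell}q_{H,\ell}$.

Given $S$ and $(x,p)$, apply Lemma~\ref{l:menus} to the restriction of $\nu$ to $S$. Choose smooth
compactly supported $\chi_j^k:\R^d\to[0,1]$ that converge $\nu_j$-almost everywhere to the indicator of
$S_j$, and multiply $U_i^k$ by $\prod_{j\ne i}\chi_j^k(v_j)$. At almost every profile of $S$ the limits
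are unchanged. At almost every profile with $v_j\notin S_j$, the allocations of all bidders other than
$j$ tend to $0$. Thus $\limsup_k\|x^{U^k}\|_X\le1$ holds $\nu$-almost everywhere, and
$\liminf_kp_i^{U^k}\ge\max\{p_i,0\}$ holds $\mu$-almost everywhere.

If the conclusion failed, Fatou's Lemma would give $H$ and $\ell$ such that $U^k\in\U_{H,\ell}$ for all
large $k$. Since $\|x^{U^k}\|_X\le n$, we also have $\limsup_k\int\|x^{U^k}\|_X\,dq_{H,\ell}\le1$. This
contradicts \eqref{e:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bayes}]
We may assume that $\OPT(\mu)<\infty$. Take $\nu$ from Lemma~\ref{l:cert}, and let $S_j$ be the
complement of the countable set of atoms of $\nu_j$. Since each $\mu_j$ is atomless, $\mu(S)=1$. Let
$\nu'$ be the normalized restriction of $\nu$ to $S$. Its marginals are atomless.

Draw $z^1,z^2,\dots$ independently from $\nu'$. Almost surely, for each $i$, the types $z_i^k$ are
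distinct. Fix such a sequence, and for $\gamma\in(0,1)$ let
\[\mu^\gamma=(1-\gamma)\mu+\gamma\sum_{k\ge1}2^{-k}\delta_{z^k}.\]
Under $\mu^\gamma$, bidder $i$ with type $z_i^k$ knows that the profile is $z^k$.

Call a profile $v$ \emph{good} for a mechanism if \eqref{e:ic} holds at $v$ for every bidder and every
deviation. By safety, when the sample is drawn from $\mu^\gamma$, all the $z^k$ are good for the output
with probability at least $1-\delta$. Samples from $\mu^\gamma$ and from $\mu$ are within total variation
distance $N\gamma$. Letting $\gamma\to0$ gives the same bound for samples from $\mu$.

Now average over $(z^k)$. Goodness is a coanalytic, hence universally measurable, condition on the
sample, the coins and the profile, so Fubini's Theorem applies. For a fixed output, the probability that
all $z^k$ are good is $1$ if the good set has full $\nu'$-measure, and $0$ otherwise. So with probability
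at least $1-\delta$ the good set contains a Borel set of full $\nu'$-measure. In that case
Lemma~\ref{l:cert} bounds the revenue by $\OPT(\mu)$.
\end{proof}

\section{Discussion}\label{s:disc}

Boundedness, regularity and independence affect how fast optimal auctions can be learned, but none of
them is needed for learning in the limit. What does matter is the notion of truthfulness. Lotteries
allow ties to be turned into strict preferences at a small cost, and Theorem~\ref{t:det} shows that
learning can fail without them. Theorem~\ref{t:bayes} shows that Bayesian incentives add nothing when
the marginals are atomless. That theorem concerns direct mechanisms and a seller who knows nothing about
the distribution. It does not apply, for example, to a seller who knows that the bidders are independent.

Our results are information-theoretic, and we make no claim about running time. We also do not settle
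whether polynomially many samples suffice for exact dominant-strategy truthfulness when all values are
bounded and independent, which is the setting of \citet{GW}. In Theorem~\ref{t:finite}, one exponential
comes from searching over many scales and the other from the polynomial gap between consecutive scales.
Finally, our proof of Theorem~\ref{t:det} uses three correlated bidders, and we do not know whether the
theorem holds for two bidders or for independent ones.

\appendix

\section{Proof of Proposition~\ref{p:quant}}\label{a:quant}

We follow the plan of Section~\ref{s:lusin} on a finite grid, with a pigeonhole argument over scales in
place of Lusin's Theorem. In this appendix, $O(\cdot)$ hides a factor polynomial in $n$ and $d$, and
nothing else.

Conditioning on $Q_H$ preserves independence, and rescaling preserves Lipschitz constants. So it suffices
to prove the following. If $\mu$ is supported on $Q_1$ and $1/\eps\ge2d$ is an integer, then there is a
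smooth auction whose revenue is at least $\Rev_\mu(M)-O(\eps)$ and whose revenue function has Lipschitz
constant $\exp\exp O(\eps^{-2})$.

Put $J=\eps^{-2}$, $r_\ell=\eps^{8^\ell}$ for $0\le\ell\le J$, $h=r_J$, and $\Gamma=\{0,h,\dots,1\}^d$.
Take smooth nonnegative $O(1/h)$-Lipschitz functions $(\psi_s)_{s\in\Gamma}$, with $\psi_s$ supported
within $\ell_\infty$ distance $h$ of $s$, whose sum is at most $1$ everywhere and equals $1$ on $[0,1]^d$.
Draw $V\sim\mu$, and independently round each $V_i$ to $Z_i=s$ with probability $\psi_s(V_i)$. Let $\mu'$
be the law of $Z$.

A \emph{grid menu system} is a family of functions $U_i(\cdot,t)$, for $t\in\Gamma^{n-1}$, that meet the
requirements of a menu system in the bidder's own type. We also require that the allocations and payments
be $\Lambda$-Lipschitz in that type and that the payments be at most $\Lambda$, for a sufficiently large
$\Lambda=O(h^{-7/8})$. Note that $h\Lambda=O(\eps)$. Let
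$X^*=\{\phi\ge0:\phi\cdot y\le1\text{ for all }y\in X\}$. Then $X^*\subseteq[0,1]^{nd}$, and
$\|y\|_X=\max_{\phi\in X^*}\phi\cdot y$ for $y\ge0$.

\begin{claim}\label{c:grid}
For every distribution $q$ on $\Gamma^n$ and every $\phi:\Gamma^n\to X^*$, some grid menu system $U$
satisfies
\[\E_q[\phi\cdot x^U]\le1+O(\eps)\qquad\text{and}\qquad
\E_{\mu'}\sum_ip_i^U\ge\Rev_\mu(M)-O(\eps).\]
\end{claim}

We first deduce the proposition. The grid menu systems that satisfy the second inequality form a convex
set. The vectors $(q(z)\phi(z))_{z\in\Gamma^n}$ form a compact convex set. By the minimax theorem, a
single $U$ satisfies the second inequality and has $\|x^U\|_X\le1+O(\eps)$ on all of $\Gamma^n$. Extend it
to $\V$ by
\[U_i'(v)=\sum_{t\in\Gamma^{n-1}}U_i(v_i,t)\prod_{j\ne i}\psi_{t_j}(v_j).\]
If $\sum_s\psi_s(v_j)=0$ for some $j$, then only bidder $j$ receives anything. Otherwise, normalizing the
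weights shows that $x^{U'}(v)$ is coordinatewise at most a convex combination of vectors $x^U(z)$, plus
$O(h\Lambda)$. So dividing $U'$ by $1+O(\eps)$ gives a smooth auction. Its revenue under $\mu$ is at least
$\E_{\mu'}\sum_ip_i^U-O(\eps)$. Its Lipschitz constant is
$O(|\Gamma|^n\Lambda/h)\le\exp\exp O(\eps^{-2})$, as required.

\begin{proof}[Proof of Claim~\ref{c:grid}]
\emph{Choosing a scale.}
Let $\sigma=(q+\mu')/2$, and let $g=(q\phi,\mu')/\sigma$, with $0/0=0$. The function $g$ takes values in
$[0,2]^{nd+1}$.

Partition $\R^d$ into nested grids of cubes of sides $r_0,\dots,r_J$, with a common uniformly random
shift. A fixed point is within distance $r_\ell^2$ of the boundary of its level-$\ell$ cube with
probability $O(r_\ell)$. Since $\sum_\ell r_\ell=O(\eps)$, we can fix the shift so that, for all $i$ and
$\ell$,
\begin{equation}\label{e:bdry}
\sigma\bigl(z_i\text{ is within $r_\ell^2$ of the boundary of its level-$\ell$ cube}\bigr)=O(\eps).
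\end{equation}
Let $g^{i,\ell}$ be the conditional expectation of $g$ under $\sigma$, given $z_{-i}$ and the
level-$\ell$ cube of $z_i$. We set it to $0$ on null events. Martingale increments are orthogonal, so
$\sum_i\sum_{\ell<J}\E_\sigma|g^{i,\ell+1}-g^{i,\ell}|_2^2=O(1)$. Hence some $\ell<J$ satisfies
\begin{equation}\label{e:energy}
\E_\sigma|g^{i,\ell+1}-g^{i,\ell}|_1=O(\eps)\qquad\text{for all }i.
\end{equation}
Write $\rho=r_\ell\le\eps$. Call the level-$(\ell+1)$ cubes that meet $\Gamma$ \emph{cells}. They have
side $\rho^8$. In each cell $b$ choose a point $s_b\in\Gamma$.

\emph{Averaging the auction.}
For a cell $b$, let $K_i(b)$ be the law of $V_i$ given $Z_i\in b$, or $\delta_{s_b}$ if that event is
null. It is supported within distance $O(\rho^8)$ of $s_b$. For $z\in\Gamma^n$, let $(\bar x(z),\bar p(z))$
be the expected outcome of $M$ when the bids are drawn independently from $K_i(\text{cell of }z_i)$. Then
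$\bar x(z)\in X$ and $0\le\bar p_i\le d$. Because the bidders are independent,
$\E_{\mu'}\sum_i\bar p_i=\Rev_\mu(M)$.

\emph{Constructing the menus.}
Fix $i$ and $t\in\Gamma^{n-1}$. Write $x_b=\bar x_i(s_b,t)$ and $p_b=\bar p_i(s_b,t)$, and define
\[y_b=(1-\eps)x_b+\frac{\eps s_b}d,\qquad\pi_b=(1-\eps)p_b+\frac{\eps|s_b|_2^2}{2d},\qquad
A_{bc}=s_b\cdot y_c-\pi_c.\]
Truthfulness of $M$ gives
\begin{equation}\label{e:strict}
A_{bc}\le A_{bb}-\frac\eps{2d}|s_b-s_c|_2^2+O(\rho^8).
\end{equation}
Let $\lambda$ be the law of the cell of $z_i$ under $\sigma$ given $z_{-i}=t$, or any law if that event is
null. For price increments $a_c\in[0,\eps]$, let $W_a$ be the softmax of the options $(y_c,\pi_c+a_c)$ at
temperature $T=\rho^7$. Choose $a$ to minimize $\sum_b\lambda_b(W_a(s_b)+a_b)$, and put
$U_i(\cdot,t)=W_a-W_a(0)$. By \eqref{e:soft} and $1/T\le h^{-7/8}$, this defines a grid menu system.

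Let $w_{bc}$ be the weight of option $c$ at $s_b$, and let $\lambda'_c=\sum_b\lambda_bw_{bc}$. The
derivative of the objective in $a_c$ is $\lambda_c-\lambda'_c$. So $a_c=\eps$ when $\lambda'_c>\lambda_c$,
and $a_c=0$ when $\lambda'_c<\lambda_c$. Therefore
$\sum_ca_c(\lambda'_c-\lambda_c)=\frac\eps2|\lambda'-\lambda|_1$. Also,
\[A_{bb}-a_b\le W_a(s_b)=\sum_cw_{bc}(A_{bc}-a_c)+T\,\Ent(w_b),\]
and $T\,\Ent(w_b)=O(\rho^7\ln(1/\rho))=O(\rho^6)$. Averaging over $b\sim\lambda$ and using
\eqref{e:strict}, we obtain
\[\frac\eps2|\lambda'-\lambda|_1+\frac\eps{2d}\sum_{b,c}\lambda_bw_{bc}|s_b-s_c|_2^2=O(\rho^6).\]
Since $\rho\le\eps$, this implies
\begin{equation}\label{e:match}
|\lambda'-\lambda|_1=O(\eps),\qquad\sum_{|s_b-s_c|_2>\rho^2/2}\lambda_bw_{bc}=O(\eps).
\end{equation}

Within a cell, the weights vary by $O(\rho^8/T)=O(\eps)$. The cell containing $0$ has $p_b=O(\rho^8)$ by
individual rationality, so $W_a(0)\ge-O(\eps)$. Thus, by \eqref{e:soft}, for $s\in b\cap\Gamma$,
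\begin{equation}\label{e:out}
x_i^U(s,t)=\sum_cw_{bc}x_c+O(\eps),\qquad p_i^U(s,t)\ge\sum_cw_{bc}p_c-O(\eps).
\end{equation}

\emph{Comparing the outcomes.}
Let $G$ be a coordinate of $g$, and let $f_c=f_c(t)$ be either $p_c$ or a coordinate of $x_c$. With
$t=z_{-i}$ and $b$ the cell of $z_i$, we show that
\begin{equation}\label{e:key}
\Bigl|\E_\sigma\Bigl[G\cdot\Bigl(\sum_cw_{bc}f_c-f_b\Bigr)\Bigr]\Bigr|=O(\eps).
\end{equation}
The second factor depends only on $(t,b)$, so we may replace $g$ by $g^{i,\ell+1}$. By \eqref{e:energy} we
may then replace it by $g^{i,\ell}$, at a cost of $O(\eps)$. Let $G_b$ be the resulting value on the cell
$b$. Given $t$, the expectation becomes
\[\sum_{b,c}\lambda_bw_{bc}(G_b-G_c)f_c+\sum_c(\lambda'_c-\lambda_c)G_cf_c.\]
The second sum is $O(\eps)$ by \eqref{e:match}. In the first sum, $G_b=G_c$ whenever $b$ and $c$ lie in the
same level-$\ell$ cube. If they do not, then either $|s_b-s_c|_2>\rho^2/2$, or all of $b$ is within
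$\rho^2$ of the boundary of its level-$\ell$ cube. Averaging over $t$ and using \eqref{e:bdry} and
\eqref{e:match} proves \eqref{e:key}.

By \eqref{e:out}, \eqref{e:key} and the definition of $g$,
\[\E_q[\phi\cdot x^U]\le\E_q[\phi\cdot\bar x]+O(\eps)\le1+O(\eps),\qquad
\E_{\mu'}\sum_ip_i^U\ge\E_{\mu'}\sum_i\bar p_i-O(\eps).\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{t:det}}

In the construction, a deterministic auction must set one price difference exactly equal to an unknown
number. Write a type as a pair of values for the goods $A$ and $B$. For $\tau\in[0,1]$, let
\[s=(2+\tau,2),\quad s'=(3+\tau,3),\qquad t=(20,20),\quad t_A=(80,0),\quad t_B=(0,80).\]
For a continuous function $f:[0,\frac18]\to[0,1]$, define $\mu_f$ as follows. Bidder~3 has type $(r,0)$,
with $r$ uniform in $[0,\frac18]$. Given $r$, put $\tau=f(r)$, and let the types of bidders 1 and 2 be
uniform over the four pairs
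\[(s,t),\qquad(s,t_A),\qquad(s',t),\qquad(s',t_B).\]

\paragraph{A good deterministic auction.}
The auction $M_f$ gives nothing to bidder~3. It computes $\tau$ from his bid, and it sells nothing if that
bid is not of the above form. Each of the other two bidders may buy at most one option from the following
menus.
\begin{itemize}
\item Against $t$, bidder 1 is offered $A$ for $2+\tau$ or $B$ for $2$. Against $t_A$ he is offered $B$ for
$2$. Against $t_B$ he is offered $A$ for $3+\tau$.
\item Against $s$, bidder 2 is offered $A$ for $80$ or $B$ for $20$. Against $s'$ he is offered $A$ for
$20$ or $B$ for $80$.
\end{itemize}
All other menus are empty. Both bidders have nonempty menus at only six pairs of bids, and there the
following choices are optimal and compatible:
\[\begin{array}{c|cccccc}
\text{bids}&(s,t)&(s,t_A)&(s',t)&(s',t_B)&(s,t_B)&(s',t_A)\\\hline
\text{choices}&(A,B)&(B,A)&(B,A)&(A,B)&(\emptyset,B)&(B,A)
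\end{array}\]
So $M_f$ is a deterministic auction. Its payments at the four pairs in the support sum to $209+2\tau$.

\begin{claim}\label{c:det}
Fix a deterministic auction and a bid of bidder~3. For all but at most one $\tau$, the payments of bidders
1 and 2 at the four pairs sum to at most $208+2\tau$.
\end{claim}

\begin{proof}
Suppose that bidder~2 receives a bundle containing $A$ at $(s,t)$. He pays at most $40$ for it, so by
truthfulness he also pays at most $40$ at $(s,t_A)$. It follows that his two payments against $s$ always sum
to at most $100$. They sum to at most $80$ unless he receives $B$ at $(s,t)$ and $A$ at $(s,t_A)$. The
symmetric statement holds against $s'$. Bidder~1 pays at most $24$ in total. So if any of these four
conditions fails, the sum is at most $204$.

Suppose that all four hold. Then bidder~1 pays at most $2$ at $(s,t_A)$ and at most $3+\tau$ at $(s',t_B)$.
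He can receive only $A$ at $(s,t)$, and only $B$ at $(s',t)$. If he is served at no more than one of these
two pairs, the sum is at most $200+2+(3+\tau)+3=208+\tau$.

If he is served at both, let $P_A$ and $P_B$ be the prices of $\{A\}$ and $\{B\}$ in his menu against $t$.
These prices do not depend on $\tau$. Truthfulness at $s$ gives $\tau\ge P_A-P_B$, and truthfulness at $s'$
gives $\tau\le P_A-P_B$. This leaves only one value of $\tau$.
\end{proof}

Now let $f=\Phi\circ\beta$, where $\beta$ is a Brownian motion and $\Phi$ is the standard normal
distribution function. A sample of size $N$ depends on $\beta$ only through its values at $N$ points. Given
the sample, the learner's coins and a fresh $r$, the law of $f(r)$ is almost surely atomless. So almost
surely $f(r)$ is not the exceptional value in Claim~\ref{c:det} for the auction $\hat M_N$.

Bidder~3 pays at most $\frac18$. Hence the gap
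$\Delta_N(f)=\Rev_{\mu_f}(M_f)-\E[\Rev_{\mu_f}(\hat M_N)]$ satisfies
$\E_f\Delta_N(f)\ge\frac14-\frac18=\frac18$ for every $N$. The gaps are uniformly bounded, so Fatou's Lemma
gives $\E_f\limsup_N\Delta_N(f)\ge\frac18$. Therefore some $f$ has $\limsup_N\Delta_N(f)\ge\frac18$. \qed

\end{document}
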